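# Lower Bounds for Parallel 1D Partitioning from Prefix Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel complexity of chains-on-chains partitioning is studied when the prefix sums of the $N$ task weights are given and an algorithm pays for each entry it reads. Standard heuristics find a $K$-way partition whose bottleneck is within the largest weight $w_{max}$ of the optimum, using $O(K\lg N)$ reads in $O(\lg N)$ parallel rounds. Pınar and Aykanat showed experimentally that, on one processor, exact algorithms cost little more. We prove that this does not carry over to worst-case parallel computation, even with randomization and integer weights whose total is polynomial in $K$.

For every fixed $\gamma<1$, guaranteeing additive error $\gamma w_{max}$ in $K^{o(1)}$ rounds requires $K^{2-o(1)}$ reads. For integer weights in $[1,w]$, where $2\le w\le K^{O(1)}$, an exact solution in $K^{o(1)}$ rounds requires $(K^2w)^{1-o(1)}$ reads, which matches separator-index bounding. For all fixed $c$ and $\varepsilon>0$, on chains of sufficiently large polynomial weight, an exact algorithm with $K^c$ processors needs $K^{1-\varepsilon}$ steps, although one processor needs only $O(K\lg^2K)$. Finally, an exact algorithm with $K$ processors needs $\Omega(K^{1/6})$ steps even when every weight is 1 or 2.

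**Key Words:** one-dimensional partitioning; chains-on-chains partitioning; load balancing; parallel lower bounds; query complexity; adaptivity.

## 1 Introduction

In this work, we ask whether optimal one-dimensional load balancing can itself be done efficiently in parallel. In the *chains-on-chains partitioning* (CCP) problem, a sequence of $N$ weighted tasks is cut into $K$ contiguous parts so that the heaviest part is as light as possible.

Bokhari [3] solved the problem in polynomial time. Iqbal [10], Nicol [14], and Han, Narahari, and Choi [9] gave faster algorithms based on a greedy feasibility test, and Frederickson [7] reached $O(N)$ time. Pınar and Aykanat [17] confined each separator to a short range of indices and obtained exact algorithms that compete in speed with heuristics. They also observed that compressed sparse-matrix formats already contain the prefix sums of the weights, so a partitioner need not read most of its input. They concluded that exact algorithms should take the place of heuristics.

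The heuristics retain one advantage. They can locate all separators simultaneously, whereas the greedy test locates them one after another. Lieber and Nagel [12] identified this as an obstacle on large machines and gave up exactness to obtain scalability. This raises the question of whether a better parallel algorithm could avoid the compromise.

We show that it cannot in the worst case. We count the reads of the prefix-sum array and the parallel rounds in which they are made. The following bounds hold for randomized algorithms, fixed $c\ge1$ and $0<\varepsilon<1/2$, and sufficiently large $K$. The constant $\delta>0$ depends on $c$ and $\varepsilon$.

- **The error of the heuristics is a sharp threshold.** Additive error $w_{max}$ costs $O(K\lg N)$ reads in $O(\lg N)$ rounds. For $K^{-c}\le\gamma\le1-\varepsilon$, error $\gamma w_{max}$ in $K^\delta$ rounds requires $(K^2/\gamma)^{1-\varepsilon}$ reads on some chains with $N\le K^2/\gamma$. Conversely, $O((K^2/\gamma)\lg N)$ reads in $O(\lg N)$ rounds suffice (Corollary 10 and Lemma 1).
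- **Separator-index bounding is nearly optimal for few rounds.** Under the weight model of [17], the separator ranges contain $O(K^2w_{max}/w_{avg})$ entries, where $w_{avg}$ is the average weight. For integer weights in $[1,w]$ with $2\le w\le K^c$ and $w_{avg}\le4$, every exact algorithm with $K^\delta$ rounds needs $(K^2w)^{1-\varepsilon}$ reads (Corollary 10).
- **Exact partitioning is almost entirely sequential.** On integer chains of total weight at most $K^C$, for a suitable $C=C(c,\varepsilon)$, an exact algorithm with $K^c$ reads needs $K^{1-\varepsilon}$ rounds (Theorem 11).
- **The $K$ target processors need polynomial time.** For fixed $\gamma<1$, they need $\Omega(K^{1/6})$ steps to achieve error $\gamma w_{max}$, even for bounded integer weights and $N=O(K^2)$ (Theorem 13).

Section 2 defines the model. Section 3 reviews earlier work and derives upper bounds from it. Section 4 constructs hard chains, and Section 5 proves the lower bounds.

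## 2 Preliminaries

We follow the notation of [17]. The tasks have positive weights $w_1,\dots,w_N$, with total $W_{tot}$, maximum $w_{max}$, and average $w_{avg}$. The input is the array $\mathcal W[i]=w_1+\dots+w_i$, with $\mathcal W[0]=0$. A partition is a sequence of separators $0=s_0\le s_1\le\dots\le s_K=N$, and its cost is $\max_k(\mathcal W[s_k]-\mathcal W[s_{k-1}])$. The minimum cost is $B_{opt}$, and $B^*=W_{tot}/K$. Logarithms are binary.

An algorithm knows $N$ and $K$ and works in *rounds*. In each round it chooses a set of indices, using its random bits and the entries read in earlier rounds, and reads those entries. All other computation is free. We write $R$ and $Q$ for the worst-case numbers of rounds and reads.

An algorithm has *error* $\gamma$ on a family of chains if, on each of them, it returns a partition of cost at most $B_{opt}+\gamma w_{max}$ with probability at least $2/3$. It is *exact* if it has error 0.

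A shared-memory algorithm with $p$ processors and $T$ steps has $R\le T$ and $Q\le pT$, even with concurrent reads and writes. Our lower bounds therefore apply to it. They do not restrict algorithms that can afford to read the whole array.

## 3 Previous Work

### 3.1 Heuristics and Separator-Index Bounding

Heuristic H1 of Miguet and Pierson [13] takes $s_k$ to be the last index with $\mathcal W[s_k]\le kB^*$. Since $\mathcal W[s_k]>kB^*-w_{max}$, its cost is below $B^*+w_{max}$. Its $K-1$ binary searches are independent.

Pınar and Aykanat [17] use such an upper bound on $B_{opt}$ to restrict the separators. Their model assumes that sufficiently heavy subchains have average weight $\Omega(w_{avg})$, and it gives ranges of total size $O(K^2w_{max}/w_{avg})$. Sampling such ranges yields the following upper bound.

**LEMMA 1.** *For $0<\gamma\le1$, a deterministic algorithm finds a partition of cost less than $B_{opt}+\gamma w_{max}$ with $O((K^2/\gamma)\lg N)$ reads in $O(\lg N)$ rounds.*

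**PROOF.** Let H1 have cost $B^*+\Delta$, so that $\Delta<w_{max}$. If $\Delta=0$, its partition is optimal. Otherwise put $\eta=\gamma\Delta$. In an optimal partition, bounding the first $k$ and the last $K-k$ loads by $B^*+\Delta$ gives $|\mathcal W[s_k]-kB^*|\le K\Delta$.

For every $0<k<K$ and every nonnegative multiple $v$ of $\eta$ in $[kB^*-K\Delta,\;kB^*+K\Delta+\eta]$, find the last index whose prefix sum is at most $v$. These $O(K^2/\gamma)$ searches run in parallel. Return the best partition that uses only the indices found.

To bound its cost, round each optimal $\mathcal W[s_k]$ up to a multiple of $\eta$ and take the corresponding index. The separators stay ordered, and each prefix sum grows by an amount in $[0,\eta)$. Hence each load grows by less than $\eta$. □

With $\gamma=1/w$, this algorithm is exact for integer weights in $[1,w]$.

### 3.2 Parametric Search

The function PROBE$(B)$ sets $s_k$, for $k=1,\dots,K-1$ in turn, to the last index with $\mathcal W[s_k]\le\mathcal W[s_{k-1}]+B$. The remaining load is at most $B$ if and only if $B_{opt}\le B$ [10, 17]. For integer weights, bisection on $B$ thus gives an optimal partition in $O(K\lg N\lg W_{tot})$ sequential time. Small weights permit some parallelism.

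**LEMMA 2.** *Suppose the weights are integers in $[1,w]$, for a known $w\ge2$. For every integer $1\le r\le K$, an optimal partition can be found with $O((K\lg N+K^2w/r)\lg w)$ reads in $O(r\lg N\lg w)$ rounds.*

**PROOF.** Until the chain is exhausted, PROBE$(B)$ gives each processor a load in $(B-w,B]$. Hence $s_{k+i}$ is within $iw$ positions of the last index whose prefix sum is at most $\mathcal W[s_k]+iB$. Given $s_k$, locate and read these ranges for all $i\le\lceil K/r\rceil$ in parallel. At most $r$ such stages complete a probe. Bisection over the integers in $[B^*,B^*+w]$ takes $O(\lg w)$ probes. □

### 3.3 Lower Bounds

Snir [18] proved logarithmic lower bounds for parallel search in a sorted array. Konrad and Kozma [11] proved space lower bounds for CCP in one-pass streams. We know of no earlier round lower bound for CCP that is polynomial in $K$.

The closest results concern pointer chasing [15], whose round complexity in query models is analyzed in [5, 6], and local search in rounds [4]. A probe also follows pointers, but they preserve order, and with bounded weights they deviate little from a fixed translation. Arbitrary pointer instances therefore cannot be embedded directly.

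Our construction borrows three ideas. Formulas were evaluated by planar mazes in the work of Barrington et al. [1]. Erasing a stored bit by computing it again is Bennett's technique [2]. A binomial recursion that limits the cost of recomputation appears in Griewank's checkpointing scheme [8]. In addition, Section 5.3 adapts the approach of O'Donnell and Servedio [16], who relate the influences of a monotone function to its decision-tree complexity.

## 4 Proposed Hard Instances

### 4.1 Simulating a Board by a Chain

A *board* has rows $0,\dots,n-1$, a sequence of $L$ layers, and a threshold row $z^*$. In each layer, some rows other than the last are *holes*. A token starts in row 0. In each layer, it moves from its row $z$ to the smallest row $z'\ge z$ that is not a hole. The board *accepts* if the token ends in a row at most $z^*$.

A *run* is a maximal interval $[a,b)$ of holes in one layer. A *switch* is a pair of rows $z,z+1$ in one layer, where rows $z-1$ and $z+2$ of that layer are never holes. If the switch is *on*, only $z$ is a hole, and if it is *off*, only $z+1$ is. Row $-1$ is never regarded as a hole. All holes outside switches are fixed.

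A *board algorithm* inspects switches in rounds. For every setting of the switches, it must decide acceptance correctly with probability at least $2/3$.

The next lemma makes a probe imitate the token. Each run becomes a single task whose position shifts gradually from one processor to the next. Even a probe with spare capacity cannot jump across that task.

**LEMMA 3.** *Consider a board whose runs have length at most $\omega\ge1$. Let $g\ge2$ and $K>gL$ be integers, and let $B=2gn$. Each setting of the switches defines a chain with integer weights in $[1,g\omega]$, $W_{tot}=KB-gz^*$, and $w_{avg}\le2g$, such that:*

*(i) $N$ is independent of the setting, and each entry of $\mathcal W$ depends on at most one switch;*

*(ii) $B_{opt}\le B$ if the board accepts, and $B_{opt}\ge B+g-1$ otherwise.*

**PROOF.** Start with the set $S$ of multiples of $g$ in $[0,W_{tot}]$. Call $kB-v$ the *depth* of a number $v$ at processor $k$. For $1\le\ell\le L$ and $1\le j\le g$, call processor $k=(\ell-1)g+j$ *step $j$* of layer $\ell$. At every step $j<g$, and for every run $[a,b)$ of the layer, delete from $S$ the numbers of depths $ag,(a+1)g,\dots,(b-1)g$, and insert those of depths

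$$(a-1)g+j\qquad\text{and}\qquad(b-1)g+j .$$

These depths lie strictly between $-g$ and $(n-1)g$. The changes for different $k$ therefore occur in disjoint intervals inside $(0,W_{tot})$. Let $\mathcal W$ list $S$ in increasing order.

The depths $(a-1)g$ and $bg$ survive, and the three tasks between them weigh $j$, $(b-a)g$, and $g-j$. All other tasks weigh $g$. At least $2Kn-z^*-(K-1)n\ge Kn$ positive multiples of $g$ survive, so $w_{avg}\le2g$.

At each step $j<g$ of its layer, a switch in rows $z,z+1$ affects only depths strictly between $(z-1)g$ and $(z+2)g$. This interval holds three elements of $S$ in either state. This proves (i).

For (ii), run PROBE$(B+\lambda)$ with an integer $0\le\lambda\le g-2$, and put $d_k=kB-\mathcal W[s_k]$. Then $d_0=0$, and $d_k$ is the smallest depth present at processor $k$ that is at least $d_{k-1}-\lambda$. We claim that a probe entering a layer at depth $zg$ leaves it at depth $z'g$, where $z'$ is the next row of a token in row $z$.

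Suppose first that $a\le z\le b$ for a run $[a,b)$, so that $z'=b$. We show that the depth $d$ before step $j$ satisfies $ag+j-1\le d\le bg$. This holds for $j=1$. If it holds for some $j<g$, then $d-\lambda>(a-1)g+j$. The new depth is thus $(b-1)g+j$ or $bg$, which gives the bound for $j+1$. In particular, $d\ge bg-1$ before step $g$. There $d-\lambda>(b-1)g$ and only multiples of $g$ are present, so the new depth is $bg$.

Otherwise neither $z-1$ nor $z$ is a hole. Depth $zg$ is then present at every step, and no depth strictly between $(z-1)g$ and $zg$ is present. The probe stays at depth $zg$. The same reasoning applies to the processors $gL<k<K$.

If the token ends in row $z$, the last processor therefore receives load $B+(z-z^*)g$. When $z\le z^*$, PROBE$(B)$ succeeds. When $z>z^*$, PROBE$(B+g-2)$ fails, and integrality gives (ii). □

**COROLLARY 4.** *Suppose an algorithm with $R$ rounds and $Q$ reads returns, on each chain of Lemma 3, a partition of cost less than $B_{opt}+g-1$ with probability at least $2/3$. Then there is a board algorithm with $R+1$ rounds and $Q+K$ inspections.*

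**PROOF.** Simulate each read with at most one inspection. In one further round, read the entries at the returned separators. Accept if and only if the cost is below $B+g-1$. □

### 4.2 Formulas That Resist Parallel Evaluation

The multiplexer $\mathrm{mux}(\sigma;y_1,y_0)$ has value $y_\sigma$. We call $\sigma$ its *selector* and $y_1,y_0$ its *data inputs*. A formula of *type* $(t,h)$ is a single variable if $t=0$ or $h=0$. Otherwise it is $\mathrm{mux}(\sigma;y_1,y_0)$, where $\sigma$ has type $(t-1,h-1)$, both data inputs have type $(t-1,h)$, and the three use disjoint variables. Define

$$\Phi_\beta(t,h)=\sum_{j=0}^{h}\binom tj\beta^j .$$

This equals 1 if $t=0$ or $h=0$. Otherwise

$$\Phi_\beta(t,h)=\Phi_\beta(t-1,h)+\beta\,\Phi_\beta(t-1,h-1).\tag{1}$$

Let $F$ have type $(t,h)$. Under an assignment, the *source* of a subformula $f$ is the variable reached from $f$ by repeatedly entering the selected data input. Flipping the source flips the value of $f$ and does not change which variable is its source.

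Whenever the path from the root of $F$ to $f$ enters a data input $y_i$, we call the selector of that gate a *guard* of $f$, with required value $i$. Distinct guards of $f$ have disjoint variables. We call $f$ *active* if all its guards have their required values.

Consider an algorithm that reads variables in rounds $1,\dots,R$. Let $T_f$ be the first round in which it reads the source of $f$, or $\infty$ if there is none. For a variable $x$ that is read, let $\pi(x)$ be the number of its guards $\sigma$ with $T_\sigma\ge T_x$. The next lemma says that the values of these guards must be guessed.

**LEMMA 5.** *If the assignment is uniformly random and the expected number of variables read is $q$, then*

$$\mathbb E\sum_{x\text{ read and active}}2^{\pi(x)}\le q .$$

**PROOF.** Fix the random bits of the algorithm, a variable $x$, a round $r$, and a set $J$ of guards of $x$. Let $\mathcal E$ be the event that $T_x=r$ and that $J$ is exactly the set of guards of $x$ with $T_\sigma\ge r$.

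On $\mathcal E$, flip the source of a guard $\sigma\in J$. No answer before round $r$ changes, so the same variables are read through round $r$. No guard of $x$ changes its source, and only $\sigma$ changes its value. These flips are therefore commuting involutions of $\mathcal E$. They divide $\mathcal E$ into classes of size $2^{|J|}$, and $x$ is active in at most one member of each class. Hence

$$2^{|J|}\Pr[\mathcal E\text{ and }x\text{ is active}]\le\Pr[\mathcal E].$$

Sum over $J$, $r$, and $x$, and average over the random bits. □

**LEMMA 6.** *Suppose an execution reads the source of $F$, and every active variable $x$ that it reads has $\pi(x)\le\kappa$. Then, for every $0<\beta<1$,*

$$R\ge(1-\beta)^\kappa\,\Phi_\beta(t,h).$$

**PROOF.** Put $\rho=1-\beta$. Let $u_f(r)$ count the guards $\sigma$ of $f$ with $T_\sigma\ge r$, and let

$$A_f(T)=\sum_{r=1}^{T}\rho^{\,u_f(r)} .$$

We prove by induction that every active $f$ of type $(t',h')$ with $T_f<\infty$ satisfies

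$$A_f(T_f)\ge\rho^\kappa\Phi_\beta(t',h').\tag{2}$$

If $f$ is a variable, the last term of the sum is $\rho^{\pi(f)}\ge\rho^\kappa$.

Otherwise let $\sigma$ be the selector of $f$ and $y$ its selected data input. Both are active, $T_y=T_f$, and $A_\sigma=A_f$. The guards of $y$ are those of $f$ together with $\sigma$. With $T=\min\{T_f,T_\sigma\}$, this gives

$$A_f(T_f)=A_y(T_y)+\beta A_f(T).\tag{3}$$

By induction, $A_y(T_y)\ge\rho^\kappa\Phi_\beta(t'-1,h')$. We also have $A_f(T)\ge\rho^\kappa\Phi_\beta(t'-1,h'-1)$. If $T=T_\sigma$, this is the induction hypothesis for $\sigma$. If $T=T_f$, it follows from $A_f(T_f)\ge A_y(T_y)$, since $\Phi_\beta$ is nondecreasing in its second argument. Now (1) and (3) give (2).

The root has no guards, so $A_F(T_F)=T_F\le R$. □

**COROLLARY 7.** *Suppose an $R$-round algorithm computes $F$ on a uniformly random assignment with probability at least $2/3$, reading $q$ variables in expectation. For every $\theta>0$ and $\beta=1-2^{-\theta}$,*

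$$R\,(4q)^\theta\ge\Phi_\beta(t,h).$$

**PROOF.** If the source of $F$ is not read, flipping it changes $F$ without changing the execution. On this event the algorithm is correct with probability $1/2$. It must therefore read the source with probability at least $1/3$.

By Lemma 5 and Markov's inequality, it reads an active variable with $2^{\pi(x)}>4q$ with probability at most $1/4$. Some execution thus satisfies Lemma 6 with $\kappa=\lg(4q)$. □

### 4.3 Embedding the Formulas in Boards

A board can evaluate a selector and send the token to one of two regions. After the selected data input is evaluated, the four possible rows represent true, false, true, and false, in this order. Token paths cannot cross, so the two true rows cannot simply be merged. We merge the two middle rows instead and separate them by evaluating the selector again.

**LEMMA 8.** *Let $\Lambda=\Phi_2(t,h)$, and let $m,\omega$ be positive integers with $m\omega\ge4\cdot2^t\Lambda$. There is a board with fewer than $4\cdot2^t\Lambda$ rows, fewer than $6m\Lambda$ layers, and runs of length at most $\omega$, on which every board algorithm with $R$ rounds and $Q$ inspections satisfies*

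$$R\,(8Q/m)^\theta\ge\Phi_\beta(t,h)\qquad\text{for all }\theta>0,\ \beta=1-2^{-\theta}.$$

**PROOF.** For $0<b-a\le m\omega$, define PUSH$(a,b)$ as follows. Split $[a,b)$ into at most $m$ intervals of length at most $\omega$. Make these, in increasing order, the holes of successive layers, and add layers without holes to reach exactly $m$ layers. A token in $[a,b)$ moves to row $b$, and any other token stays where it is.

Encode each variable by $m$ *symbols*. One symbol holds its value and the others are blank. We allow negated variables as leaves. Since $\neg\,\mathrm{mux}(\sigma;y_1,y_0)=\mathrm{mux}(\sigma;\neg y_1,\neg y_0)$, negation preserves types.

For each formula $f$ we build BOARD$(f)$, whose dimensions depend only on the type of $f$. If it has $n$ rows, the token ends in row $n-2$ when $f$ is true and in row $n-1$ when $f$ is false.

For a leaf, use three rows and begin with $m$ layers, each having a switch in rows 0 and 1. The $i$th switch is on exactly when the $i$th symbol of the variable is nonblank and makes the leaf false. After these layers, the token is in row 0 if the leaf is true, and in row 1 or 2 otherwise. Append PUSH$(1,2)$ and PUSH$(0,1)$.

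For a multiplexer, concatenate the six stages of Fig. 1. Table 1 traces the token through them.

```
BOARD(f), for f = mux(σ; y1, y0)
  n' ← rows of BOARD(σ);   n'' ← rows of BOARD(y1);
  a ← n' + n'';   b ← a + n'';   n ← b + n' + 1;
  1. BOARD(σ) on rows [0, n');
  2. PUSH(n'−1, a);   PUSH(n'−2, n');
  3. BOARD(y1) on rows [n', a) and BOARD(y0) on rows [a, b),
     in the same layers;
  4. PUSH(b−1, n−1);   PUSH(a−1, b);
  5. BOARD(¬σ) on rows [b, n−1);
  6. PUSH(n−2, n−1);   PUSH(0, n−2);
```

Figure 1: The board for a multiplexer.

Table 1: Row of the token after each stage.

| $\sigma$ | $y_\sigma$ | Stage 1 | Stage 2 | Stage 3 | Stage 4 | Stage 5 | Stage 6 |
|---|---|---|---|---|---|---|---|
| 1 | 1 | $n'-2$ | $n'$ | $a-2$ | $a-2$ | $a-2$ | $n-2$ |
| 1 | 0 | $n'-2$ | $n'$ | $a-1$ | $b$ | $n-2$ | $n-1$ |
| 0 | 1 | $n'-1$ | $a$ | $b-2$ | $b$ | $n-3$ | $n-2$ |
| 0 | 0 | $n'-1$ | $a$ | $b-1$ | $n-1$ | $n-1$ | $n-1$ |

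The last row of a sub-board is never a hole in its layers. Stage 3 therefore neither joins runs nor violates the definition of a switch.

Let $L'$ and $L''$ be the numbers of layers for the selector and for a data input. A leaf has $n=3$ and $L=3m$, while a multiplexer has

$$n=2n''+2n'+1,\qquad L=L''+2L'+6m .$$

Induction using (1) with $\beta=2$ gives $n\le4\cdot2^t\Lambda-1$ and $L=6m\Lambda-3m$ for BOARD$(F)$. In particular, every push spans at most $m\omega$ rows. We take $z^*=n-2$.

A board algorithm now yields an $R$-round algorithm for $F$. Choose the position of each nonblank symbol uniformly and independently, and simulate the board algorithm. An inspection *touches* the symbol controlling that switch. Read a variable only when its nonblank symbol is touched.

To count the reads of a variable $x$, fix the assignment and all random choices except the position for $x$. Suppose that the execution with all symbols of $x$ blank touches $\nu$ of them. List these by the round in which they are first touched. If the true position is the $i$th on the list, the true execution reads $x$ and touches at least $i$ of its symbols. If it is not on the list, the true execution touches $\nu$ symbols and does not read $x$.

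Thus $x$ is read with probability $\nu/m$, while at least $\nu/2$ of its symbols are touched in expectation. Averaging and summing over $x$ gives $q\le2Q/m$. Corollary 7 completes the proof. □

## 5 Lower Bounds for the CCP Problem

### 5.1 Algorithms with Few Rounds

When $h$ is a small fraction of $t$, the overhead $\Lambda$ is a small power of $2^t$. The formula then uses almost all available rows, in the sense of exponents, and the encoding by $m$ symbols uses almost all processors.

**THEOREM 9.** *Fix $0<\varepsilon<1/2$, $c\ge1$, and an integer $g\ge2$. There is a $\delta>0$ such that the following holds for all sufficiently large $K$ and all integers $1\le\omega\le K^c$. There is a family of chains of equal length, with integer weights in $[1,g\omega]$, $w_{avg}\le2g$, and $W_{tot}\le K^2\omega$, on which finding a partition of cost less than $B_{opt}+g-1$, with probability at least $2/3$ and in at most $K^\delta$ rounds, requires $(K^2\omega)^{1-\varepsilon}$ reads.*

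**PROOF.** Put $\alpha=\min\{\varepsilon/8,\,1/(2+2c)\}$. Choose $\beta\in(0,1)$ so small that, with $\theta=-\lg(1-\beta)$,

$$\beta\lg(2e/\beta)\le\alpha\qquad\text{and}\qquad\lg(1+\beta)\ge(1-\alpha)\theta .$$

Let $\delta=\alpha\theta/2$. Let $t$ be the largest integer with $48g\,2^{(1+2\alpha)t}\le K\omega$, and let $h=\lfloor\beta t\rfloor$. Then

$$\Lambda\le(2/\beta)^h(1+\beta)^t\le(2e/\beta)^{\beta t}\le2^{\alpha t}\le\sqrt K .$$

Take $m=\lfloor K/(6g\Lambda)\rfloor$. For large $K$ we have $m\ge K/(12g\Lambda)$, and hence

$$m\omega\ge4\cdot2^{(1+2\alpha)t}/\Lambda\ge4\cdot2^t\Lambda .$$

Lemma 8 applies, and its board has $gL<K$. Lemma 3 turns it into chains with the stated weights and with $W_{tot}\le2gKm\omega\le K^2\omega$.

For $j>\beta t$, the term $\binom tj\beta^j$ is smaller than its predecessor. The largest term in the expansion of $(1+\beta)^t$ therefore has index at most $h$, so

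$$\Phi_\beta(t,h)\ge\frac{(1+\beta)^t}{t+1}\ge\frac{2^{(1-\alpha)\theta t}}{t+1}.$$

Since $t=O(\lg K)$ and $R\le K^\delta$, we have $(R+1)(t+1)\le K^{\alpha\theta}$ for large $K$. Corollary 4 and Lemma 8 now give

$$Q+K\ge\frac m8\,2^{(1-\alpha)t}K^{-\alpha}=\Omega\!\left(K^{1-\alpha}\,2^{(1-2\alpha)t}\right).$$

By the choice of $t$, we have $2^t=\Omega((K\omega)^{1/(1+2\alpha)})$. As $(1-2\alpha)/(1+2\alpha)\ge1-4\alpha$, it follows that $Q+K=\Omega((K^2\omega)^{1-\varepsilon/2})$. Finally, $K\le(K^2\omega)^{1-\varepsilon}$, which gives the claim for large $K$. □

**COROLLARY 10.** *Fix $0<\varepsilon<1/2$ and $c\ge1$. There is a $\delta>0$ such that, for sufficiently large $K$, algorithms with at most $K^\delta$ rounds obey the following worst-case bounds.*

*(a) For $K^{-c}\le\gamma\le1-\varepsilon$, error $\gamma$ requires $(K^2/\gamma)^{1-\varepsilon}$ reads on integer chains with $N\le W_{tot}\le K^2/\gamma$.*

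*(b) For $2\le w\le K^c$, an exact solution requires $(K^2w)^{1-\varepsilon}$ reads on chains with integer weights in $[1,w]$, $w_{avg}\le4$, and $N\le K^2w$.*

**PROOF.** Apply Theorem 9 with $\varepsilon/2$, which absorbs constant factors. For (a), let $g=\lceil2/\varepsilon\rceil$, and let $\omega$ be the largest integer with $\gamma g\omega<g-1$. Then $1\le\omega\le1/\gamma$ and $\omega\ge(\omega+1)/2\ge1/(4\gamma)$, while $\gamma w_{max}<g-1$. For (b), take $g=2$ and $\omega=\lfloor w/2\rfloor$. Use the smaller of the two values of $\delta$. □

For polynomial $N$, Lemma 1 matches both bounds up to the $\varepsilon$ in the exponent. The chains in (b) satisfy the weight model of [17], because every weight is at least $w_{avg}/4$. Thus an algorithm with $K^{o(1)}$ rounds cannot improve polynomially on the $O(K^2w_{max}/w_{avg})$ entries of separator-index bounding. By Lemma 2, $\delta$ must tend to zero with $\varepsilon$ in (b).

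### 5.2 Algorithms with Polynomially Many Processors

With larger weights, each push fits in a single layer. Almost all of the chain can then be spent on sequential dependence.

**THEOREM 11.** *For all fixed $0<\varepsilon<1$ and $c\ge1$, there is a constant $C$ such that, for sufficiently large $K$, every exact algorithm that makes at most $K^c$ reads on integer chains with $N\le W_{tot}\le K^C$ needs at least $K^{1-\varepsilon}$ rounds.*

**PROOF.** Let $\theta=\varepsilon/(4c)$ and $\beta=1-2^{-\theta}$. Choose an integer $d\ge2$ with $\beta d\ge(2ed)^{1-\varepsilon/2}$. Let $h$ be the largest integer with $12(2ed)^h\le K$, and let $t=dh$. Then

$$\Lambda\le2^h(et/h)^h=(2ed)^h\le K/12 .$$

Apply Lemmas 8 and 3 with $m=1$, $\omega=4\cdot2^t\Lambda$, and $g=2$. Since $2^t\le K^d$, the chains have $W_{tot}\le16K2^t\Lambda\le K^{d+3}$. By Corollary 4 and Lemma 8,

$$(R+1)(16K^c)^\theta\ge\binom th\beta^h\ge(\beta d)^h\ge\left(\frac K{24ed}\right)^{1-\varepsilon/2}.$$

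Hence $R+1=\Omega(K^{1-3\varepsilon/4})$, and the theorem holds with $C=d+3$. □

A machine with $K^c$ processors makes at most $K^{c+1}$ reads in $K$ steps. Applying the theorem with $c+1$ shows that it needs $K^{1-\varepsilon}$ steps. Sequential bisection solves the same instances in $O(K\lg^2K)$ time.

### 5.3 Algorithms with K Processors and Bounded Weights

The exponent $\delta$ in Theorem 9 is small. A simpler board gives an explicit exponent for the case in which the $K$ target processors compute the partition themselves.

Let $M=2\mu+1$ with $\mu\ge1$. The *walk board* has $3M+1$ rows, threshold $3\mu$, and $M$ stages of three layers each. The first layer of stage $k$ has a switch $(k,i)$ in rows $3i,3i+1$ for each $0\le i<k$. The holes of the second and third layers are the rows congruent to 1 and to 2 modulo 3, respectively. All runs have length 1.

After stage $k$, the token is in row $3X_k$. Here $X_0=0$, and $X_k-X_{k-1}$ is 1 if switch $(k,X_{k-1})$ is on and 0 otherwise. A switch is *pivotal* in a setting if flipping it changes acceptance.

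**LEMMA 12.** *Fix any subset of the switches of the walk board, and set the remaining, free switches uniformly and independently. If $I_x$ is the probability that switch $x$ is pivotal, then*

$$\sum_{x\text{ free}}I_x^{3/2}\le1 .$$

**PROOF.** Let $G_k(i)$ be the probability of rejection for a token placed in row $3i$ after stage $k$. For $x=(k,i)$, put

$$u_x=\Pr[X_{k-1}=i],\qquad v_x=G_k(i+1)-G_k(i).$$

Token paths do not cross, so $v_x$ is the probability that the token from $i+1$ is rejected and the token from $i$ is accepted. In particular, $G_k$ is nondecreasing. Different stages are independent, so $I_x=u_xv_x$.

The sequence $G_k(X_k)$ is a martingale ending in $\{0,1\}$. Its increment has conditional variance $v_x^2/4$ at a free switch $x$, and 0 at a fixed switch. Its total variance is at most $1/4$, so

$$\sum_{x\text{ free}}u_xv_x^2\le1.\tag{4}$$

Next let $X'$ be the walk under an independent choice of the free switches, and put $D_k=|G_k(X_k)-G_k(X'_k)|$. If $X_{k-1}<X'_{k-1}$, then $X_k\le X'_k$. The absolute value can then be removed, and the conditional expected increment of $D$ is zero. The reverse order is symmetric. If both walks are at the same switch $x$, the expected increment is $v_x/2$ when $x$ is free, and 0 otherwise. Since $D_0=0$ and $\mathbb ED_M\le1/2$,

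$$\sum_{x\text{ free}}u_x^2v_x\le1.\tag{5}$$

The lemma follows from (4), (5), and the Cauchy–Schwarz inequality. □

**THEOREM 13.** *Fix $0\le\gamma<1$, and let $g\ge2$ be the smallest integer with $\gamma g<g-1$. On chains with integer weights in $[1,g]$ and $N=O(K^2)$, every algorithm with error $\gamma$ satisfies*

$$(Q+K)(R+1)^2=\Omega(K^{3/2}).$$

*In particular, $K$ processors need $\Omega(K^{1/6})$ steps. For $\gamma<1/2$, the weights are 1 and 2.*

**PROOF.** Set all switches of the walk board uniformly. In the notation of Lemma 12, $v_{(k,i)}$ is the probability that $M-k$ fair bits sum to $\mu-i$. The expected number of pivotal switches in each stage is therefore

$$\binom{2\mu}{\mu}4^{-\mu}\ge\frac1{2\sqrt\mu},$$

and the expected total is at least $\sqrt{M/2}$.

Consider a board algorithm with $R'$ rounds and $Q'$ inspections. In every setting, it inspects each pivotal switch with probability at least $1/3$. Otherwise it could not succeed both on that setting and on the flipped one.

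Let $S_r$ be the set of switches first inspected in round $r$. Given the random bits and earlier answers, $S_r$ is determined, and the switches not yet inspected are uniform and independent. By Lemma 12 and Hölder's inequality, the conditional expected number of pivotal switches in $S_r$ is at most $|S_r|^{1/3}$. Hence

$$\tfrac13\sqrt{M/2}\le\mathbb E\sum_r|S_r|^{1/3}\le(R')^{2/3}(Q')^{1/3}.$$

Take the largest odd $M$ with $3gM<K$. Lemma 3 with $\omega=1$ gives chains with $W_{tot}=O(K^2)$, and Corollary 4 gives the inequality. With $K$ processors, $Q\le KR$, so $R=\Omega(K^{1/6})$. □

## 6 Conclusion

We studied how far chain partitioning can be parallelized when prefix sums are given. For algorithms with subpolynomially many rounds, lowering the additive error of the heuristics by any constant factor raises the worst-case number of reads from nearly linear to nearly quadratic in $K$. For polynomially bounded integer weights, separator-index bounding is optimal among such algorithms up to a subpolynomial factor. With sufficiently large polynomial weights, polynomially many processors give almost no speedup for the exact problem.

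These are asymptotic worst-case results, and they do not conflict with the sequential experiments of [17]. One gap remains for bounded integer weights and polynomial $N$. With $K$ reads per round, the number of rounds lies between $\Omega(K^{1/6})$, by Theorem 13, and $O(\sqrt K\lg N)$, by Lemma 2. We have not determined the correct exponent.
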